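\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CCC}{\mathcal{C}}

\title{An elementary proof of asymptotic non-identifiability\\
in independent component analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sokol, Maathuis and Falkeborg studied $n$ observations from the ICA model
$X=A\epsilon$ when the errors are contaminated at a level of order
$1/\sqrt n$. Their main theorem bounds the limiting distribution of the
uniform distance between the empirical distribution function and the
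distribution function given by a competing mixing matrix. Its proof relies on
entropy bounds for Vapnik--Chervonenkis classes and on a functional central
limit theorem for triangular arrays. We prove the same theorem, with the same
constants, from a telescoping sum and the reflection principle for random
signs. The only limit theorem needed is the central limit theorem for bounded
random vectors. No form of Donsker's theorem is assumed.
\end{abstract}

\section{Introduction}

In independent component analysis (ICA), one observes copies of a random
vector
\begin{align}
  X=A\epsilon
\end{align}
in $\RR^p$, where the coordinates of $\epsilon$ are independent, and tries to
recover the $p\times p$ mixing matrix $A$. If $A$ is invertible, the
coordinates of $\epsilon$ are nondegenerate and at most one of them is
Gaussian, then the law of $X$ determines the columns of $A$ apart from their
order and scale \cite{Comon,EK}. This fact underlies the LiNGAM method for
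causal discovery \cite{Shimizu}. As the following example shows, it applies to
errors arbitrarily close to Gaussian ones.

\begin{example}
Let $p=2$, let $A$ be the identity and let $B$ be the rotation by $\pi/4$. Let
each coordinate of $\epsilon$ be a fair random sign with probability $\beta$,
and standard normal otherwise. For $\beta=0$, the vectors $A\epsilon$ and
$B\epsilon$ have the same law. For every $\beta>0$ their laws differ, since
only the first has an atom at $(1,1)$.\hfill$\circ$
\end{example}

Sokol, Maathuis and Falkeborg \cite{SMF} asked how large $\beta$ has to be for
such a difference to show in the empirical distribution function of $n$
observations. Their main result, Theorem 4.3 of \cite{SMF}, says that a level
of order $1/\sqrt n$ has a bounded effect on the Kolmogorov--Smirnov statistic,
and that a level of smaller order has no effect in the limit.

The hard part of that theorem is the convergence of the multivariate
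Kolmogorov--Smirnov statistic when the sampling law varies with $n$ and may
have atoms. For a fixed law, such results go back to \cite{KW,Dudley}; see also
\cite{BW}, and \cite{Marckert} for a simple proof on the line. For varying
laws, one may appeal to the theory of uniform Donsker classes \cite{GZ,SW}. The
route taken in \cite{SMF} is to verify the hypotheses of Theorem 2.11.1 of
\cite{VW}, which is proved by chaining, by means of the covering number bound
in Theorem 2.6.7 of \cite{VW}. We know of no later proof of the theorem of
\cite{SMF}.

Our aim is a short proof which uses none of these results. Its ingredients are
classical, and we name their sources as they appear. Our contribution is to
combine them into a direct argument.

\section{Problem statement and main results}
\label{sec:Problem}

We keep the notation of \cite{SMF}. Let $\xi$ and $\zeta$ be probability
measures on $\RR$, let $\|\xi-\zeta\|_\infty$ be the uniform distance between
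their distribution functions, and put
\begin{align}
  P_e(\beta)=\beta\xi+(1-\beta)\zeta,\qquad 0\le\beta\le1.
\end{align}
For a real $p\times p$ matrix $A$, let $\mu^A_\beta$ be the law of $A\epsilon$
when $\epsilon$ has law $P_e(\beta)^{\otimes p}$. Its distribution function is
$F^A_\beta(x)=\mu^A_\beta(I_x)$, where $I_x=\prod_{j=1}^p(-\infty,x_j]$, and we
abbreviate $F^A=F^A_0$. Given a sequence $(\beta_n)$ in $[0,1]$, let
$\FF^A_{\beta_n}$ be the empirical distribution function of $n$ independent
observations from $\mu^A_{\beta_n}$. In \cite{SMF}, $\xi$ and $\zeta$ are
distinct, nondegenerate and centered, but we shall not need this. The matrices
may be singular.

The problem is to describe, for a second matrix $B$ with $F^B=F^A$, the
asymptotic distribution of
\begin{align}
  D_n=\sqrt n\,\|\FF^A_{\beta_n}-F^B_{\beta_n}\|_\infty .
\end{align}
The answer is Theorem \ref{thm:Main}, which we reach by two approximations,
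both valid for every $n$. In Section \ref{sec:Distance} we bound the cost of
replacing $B$ by $A$ in $D_n$. In Section \ref{sec:Asymptotics} we bound the
cost of then replacing the supremum over $\RR^p$ by a maximum over a finite
grid.

On the grid, we use the central limit theorem in the following form. Suppose
that for each $n$, the vectors $V_{n1},\ldots,V_{nn}$ in $[0,1]^d$ are
independent and identically distributed, and that the covariance matrix of
$V_{n1}$ tends to $\Sigma$. Then $n^{-1/2}\sum_i(V_{ni}-EV_{ni})$ converges in
distribution to $N(0,\Sigma)$. Indeed, by Taylor's formula its characteristic
function at $\theta$ is $(1-\theta^t\Sigma\theta/(2n)+o(1/n))^n$.

\section{A nonasymptotic distance bound}
\label{sec:Distance}

Contaminating the coordinates of $\epsilon$ one at a time gives the following
estimate.

\begin{lemma}
\label{lem:Distance}
For every matrix $A$, every $\beta\in[0,1]$ and every convex Borel set
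$K\subseteq\RR^p$,
\begin{align}
  |\mu^A_\beta(K)-\mu^A_0(K)|\le 2p\beta\|\xi-\zeta\|_\infty .
\end{align}
In particular, if $F^A=F^B$, then
$\|F^A_\beta-F^B_\beta\|_\infty\le4p\beta\|\xi-\zeta\|_\infty$.
\end{lemma}

The proof retains one idea from Lemma A.1 of \cite{SMF}, namely that the
one-dimensional sections of the relevant sets are intervals. A telescoping sum
of probability measures takes the place of the expansion in powers of $\beta$
used in that paper.

\section{Asymptotic properties of the empirical distance}
\label{sec:Asymptotics}

Our control of suprema comes from a statement about random signs attached to
finitely many points.

\begin{lemma}
\label{lem:Reflection}
Let $z_1,\ldots,z_N$ be points of $\RR^p$, not necessarily distinct, and let
$\sigma$ be uniform on $\{-1,1\}^N$. Write $\sigma(C)=\sum_i\sigma_i1_C(z_i)$.
Then for all $t\ge0$,
\begin{align}
  P\Big(\sup_x|\sigma(I_x)|>t\Big)\le2^pP\big(|\sigma(\RR^p)|>t\big).
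\end{align}
\end{lemma}

This is L\'evy's inequality for sums with a multidimensional index; see
\cite{PP}, and \cite{Wichura} for related maximal inequalities. We include the
proof, which consists of one reflection for each coordinate.

Let $T\subset\RR$ be finite and nonempty. For a function $g$ on $\RR^p$, put
$\|g\|_T=\max_{x\in T^p}|g(x)|$. By a \emph{slab} of $T$ we mean a set
$\{y\in\RR^p: y_j\in J\}$, where $1\le j\le p$ and $J$ is a connected
component of $\RR\setminus T$. Since slabs are open, they can all be given
small mass even when the distribution has atoms.

\begin{lemma}
\label{lem:Grid}
Let $Y_1,\ldots,Y_n$ be independent with an arbitrary law $\mu$ on $\RR^p$.
Let $F$ be the distribution function of $\mu$, let $\FF$ be the empirical
distribution function, and put $G=\sqrt n(\FF-F)$. If $\mu(S)\le\delta$ for
every slab $S$ of $T$, then
\begin{align}
  E\big(\|G\|_\infty-\|G\|_T\big)^4\le 2^{p+4}p^5\,(3\delta+1/n).
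\end{align}
\end{lemma}

The proof uses the standard symmetrization argument, see Lemma 2.3.1 of
\cite{VW}, which we write out. Following symmetrization by L\'evy's inequality
is a familiar device for empirical distribution functions on the line, see,
e.g., \cite{MZ}. So is summing fourth moment bounds over the cells of a
partition, see \cite{Billingsley}.

Now let $W$ be an $F^A$-Gaussian field, that is, a centered Gaussian field on
$\RR^p$ with covariance $F^A(x\land y)-F^A(x)F^A(y)$, the minimum being taken
in each coordinate. As in \cite{SMF}, $\|W\|_\infty=\sup_{x\in\QQ^p}|W(x)|$.
When $q\in\QQ^p$ decreases to $x\in\RR^p$, we have
$E(W(q)-W(x))^2\le F^A(q)-F^A(x)\to0$. Hence, whether or not $T$ consists of
rationals,
\begin{align}
  \|W\|_T\le\|W\|_\infty\quad\text{almost surely.}\label{eq:WGrid}
\end{align}
We need nothing else about the paths of $W$. We can now state Theorem 4.3 of
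\cite{SMF}.

\begin{theorem}[Sokol, Maathuis and Falkeborg]
\label{thm:Main}
Suppose that $F^A=F^B$ and $\sqrt n\beta_n\to k\in[0,\infty)$. Then for every
$c\in\RR$,
\begin{align}
  P(\|W\|_\infty>c+4pk\|\xi-\zeta\|_\infty)
  &\le\liminf_{n\to\infty}P(D_n>c)\notag\\
  &\le\limsup_{n\to\infty}P(D_n>c)\notag\\
  &\le P(\|W\|_\infty\ge c-4pk\|\xi-\zeta\|_\infty).\label{eq:Main}
\end{align}
If moreover $k=0$ and $P(\|W\|_\infty=c)=0$, then
$P(D_n>c)\to P(\|W\|_\infty>c)$.
\end{theorem}

For centered Gaussian $\zeta$, the hypothesis $F^A=F^B$ holds whenever
$AA^t=BB^t$. Thus, if $\beta_n=o(1/\sqrt n)$, the statistic $D_n$ has the same
limit law for every such $B$ as it has for the true matrix $A$.

\section{Discussion}

The argument, given in full in Appendix \ref{sec:Proofs}, is simpler than that
of \cite{SMF} in three respects.
\begin{enumerate}
\item Lemma \ref{lem:Distance} replaces Theorem 3.1, Lemma 3.3, Corollary 3.4
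  and Lemma A.1 of \cite{SMF}. It requires no products of signed measures and
  no passage to the limit in $\beta$.
\item Lemmas \ref{lem:Reflection} and \ref{lem:Grid} replace Lemmas A.2 and
  A.3 of \cite{SMF}, together with the entropy and chaining theorems quoted
  there. Reflection bounds the supremum over all orthants within a slab at the
  cost of a factor which does not depend on $n$. One rounding to a grid is
  therefore enough, where chaining uses a sequence of finer and finer nets.
\item Convergence in distribution is used only in finite dimensions. Because
  the theorem concerns a supremum, the inequality \eqref{eq:WGrid} makes it
  unnecessary to approximate the paths of $W$, and no questions of tightness
  or measurability in $\ell_\infty(\RR^p)$ arise.
\end{enumerate}

Some intermediate results of \cite{SMF} say more than their main theorem
requires: they identify the derivative of $F^A_\beta$ at $\beta=0$ and give
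weak convergence of the whole empirical process. We have not reproved these.
Also, the constant in Lemma \ref{lem:Grid} is exponential in $p$. It does not
enter Theorem \ref{thm:Main}, but it would matter for the question, raised in
\cite{SMF}, of letting $p$ grow with $n$.

\appendix
\section{Proofs}
\label{sec:Proofs}

\subsection{Proofs for Section \ref{sec:Distance}}

\begin{proof}[Proof of Lemma \ref{lem:Distance}]
For an interval $J$, the number $\xi(J)-\zeta(J)$ is a difference of two values
or one-sided limits of $s\mapsto(\xi-\zeta)((-\infty,s])$. Hence
\begin{align}
  |P_e(\beta)(J)-\zeta(J)|=\beta|\xi(J)-\zeta(J)|
  \le2\beta\|\xi-\zeta\|_\infty.\label{eq:Interval}
\end{align}
Put $L=\{y:Ay\in K\}$ and $R_j=P_e(\beta)^{\otimes j}\otimes\zeta^{\otimes(p-j)}$.
The measures $R_j$ and $R_{j-1}$ differ only in their $j$th factor, and the
sections of the convex set $L$ in the $j$th direction are intervals.
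Integrating \eqref{eq:Interval} over the other coordinates gives
$|R_j(L)-R_{j-1}(L)|\le2\beta\|\xi-\zeta\|_\infty$. Since
$R_p(L)=\mu^A_\beta(K)$ and $R_0(L)=\mu^A_0(K)$, summing over $j$ proves the
first claim. For the second, apply the first to $A$ and to $B$ with $K=I_x$.
\end{proof}

\subsection{Proofs for Section \ref{sec:Asymptotics}}

\begin{proof}[Proof of Lemma \ref{lem:Reflection}]
Let $\CCC_j$ be the family of all sets $\{y:y_1\le x_1,\ldots,y_j\le x_j\}$,
with $\CCC_0=\{\RR^p\}$. Let $E_j$ be the set of sign vectors $\sigma$ such
that $|\sigma(C)|>t$ for some $C\in\CCC_j$. It suffices to show that
$|E_j|\le2|E_{j-1}|$ for $1\le j\le p$.

Put $H_s=\{y:y_j\le s\}$. Given $\sigma\in E_j$, take the least $s$ such that
$|\sigma(C\cap H_s)|>t$ for some $C\in\CCC_{j-1}$, and fix such a $C$. The
least $s$ exists, because the condition depends only on which $z_i$ lie in
$H_s$, and fails if none do. Obtain $\sigma^*$ from $\sigma$ by reversing the
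signs of the points outside $H_s$. The signs in $H_s$ are unchanged, so
$\sigma^*$ belongs to $E_j$ and has the same least $s$. Thus
$\sigma\mapsto\sigma^*$ is an involution of $E_j$. Since
\begin{align}
  |\sigma(C)+\sigma^*(C)|=2|\sigma(C\cap H_s)|>2t,
\end{align}
each of its orbits $\{\sigma,\sigma^*\}$ meets $E_{j-1}$. Hence
$|E_j|\le2|E_{j-1}|$.
\end{proof}

In the remaining proofs, suprema over $x\in\RR^p$ are taken of functions which
are continuous from above. They equal the suprema over $\QQ^p$ and so are
measurable.

\begin{proof}[Proof of Lemma \ref{lem:Grid}]
For a slab $S$, put $f_x=1_{I_x\cap S}$ and
\begin{align}
  Z_S=\frac1{\sqrt n}\sup_x\Big|\sum_{i=1}^n\big(f_x(Y_i)-Ef_x(Y_i)\big)\Big|.
\end{align}
Suppose that $x_j$ lies in the component $(u,v)$ of $\RR\setminus T$. Lowering
$x_j$ to $u$ removes from $I_x$ exactly the set $I_x\cap S$, where
$S=\{y:u<y_j<v\}$, and so changes $G(x)$ by at most $Z_S$. Here we read $G$ as
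zero if a coordinate is $-\infty$. In at most $p$ such steps, any $x$ is moved
to a point of $T^p$ or to a point with a coordinate $-\infty$. Therefore
\begin{align}
  0\le\|G\|_\infty-\|G\|_T\le p\max_SZ_S.\label{eq:Rounding}
\end{align}

Now fix $S$. Let $(Y_i')$ be a copy of the sample and let $(\sigma_i)$ be fair
signs, all independent. Then
\begin{align}
  n^2EZ_S^4
  &\le E\sup_x\Big|\sum_i\big(f_x(Y_i)-f_x(Y_i')\big)\Big|^4
   =E\sup_x\Big|\sum_i\sigma_i\big(f_x(Y_i)-f_x(Y_i')\big)\Big|^4\notag\\
  &\le16\,E\sup_x\Big|\sum_i\sigma_if_x(Y_i)\Big|^4
   \le2^{p+4}E\Big(\sum_i\sigma_i1_S(Y_i)\Big)^4.
\end{align}
The first step is Jensen's inequality. The second holds because exchanging
$Y_i$ and $Y_i'$ preserves the joint law, and the third is the triangle
inequality in $L^4$. For the fourth, condition on the sample, apply Lemma
\ref{lem:Reflection} to the sample points in $S$, and integrate against
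$4t^3\,dt$.

The last expectation equals $n\mu(S)+3n(n-1)\mu(S)^2$, so
$EZ_S^4\le2^{p+4}(3\delta+1/n)\mu(S)$. The slabs in any one direction are
disjoint, so $\sum_S\mu(S)\le p$. The lemma now follows from
\eqref{eq:Rounding} and $\max_SZ_S^4\le\sum_SZ_S^4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Main}]
Put $G_n=\sqrt n(\FF^A_{\beta_n}-F^A_{\beta_n})$ and
$a=4pk\|\xi-\zeta\|_\infty$, and let $\eta>0$. By Lemma \ref{lem:Distance},
for all large $n$,
\begin{align}
  \big|D_n-\|G_n\|_\infty\big|
  \le\sqrt n\,\|F^A_{\beta_n}-F^B_{\beta_n}\|_\infty\le a+\eta.\label{eq:Shift}
\end{align}
As $\beta_n\to0$, the same lemma shows that the covariance
$F^A_{\beta_n}(x\land y)-F^A_{\beta_n}(x)F^A_{\beta_n}(y)$ of $G_n$ tends to
that of $W$. By the central limit theorem for the vector of indicators
$(1_{I_x})_{x\in T^p}$, the maximum $\|G_n\|_T$ converges in distribution to
$\|W\|_T$ for every finite nonempty $T$. Consequently,
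\begin{align}
  \liminf_{n\to\infty}P(D_n>c)\ge\liminf_{n\to\infty}P(\|G_n\|_T>c+a+\eta)
  \ge P(\|W\|_T>c+a+\eta).
\end{align}
Letting $T$ increase to $\QQ$ and then $\eta$ decrease to zero gives the lower
bound in \eqref{eq:Main}.

For the upper bound, fix $m\ge2$. Let $T$ consist of the quantiles
$\min\{s:F_j(s)\ge l/m\}$, for $1\le l<m$, of the marginal distribution
functions $F_1,\ldots,F_p$ of $F^A$. An open interval containing none of these
quantiles of $F_j$ has mass at most $1/m$ under $F_j$. So by Lemma
\ref{lem:Distance}, each of the finitely many slabs $S$ of $T$ satisfies
$\mu^A_{\beta_n}(S)\to\mu^A_0(S)\le1/m$. By \eqref{eq:Shift}, for large $n$,
\begin{align}
  P(D_n>c)\le P(\|G_n\|_T\ge c-a-2\eta)+P(\|G_n\|_\infty-\|G_n\|_T>\eta).
\end{align}
To the first term we apply the convergence of $\|G_n\|_T$ and
\eqref{eq:WGrid}. To the second we apply Markov's inequality and Lemma
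\ref{lem:Grid} with $\mu=\mu^A_{\beta_n}$. This yields
\begin{align}
  \limsup_{n\to\infty}P(D_n>c)
  \le P(\|W\|_\infty\ge c-a-2\eta)+\frac{3\cdot2^{p+4}p^5}{m\eta^4}.
\end{align}
Letting $m\to\infty$ and then $\eta$ decrease to zero gives the upper bound in
\eqref{eq:Main}. If $k=0$ and $P(\|W\|_\infty=c)=0$, the two bounds coincide.
\end{proof}

\end{document}
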